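# Sequential Assignment Under an Unknown Rescaling of Job Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs with i.i.d. values arrive by a Poisson process, and at most $n$ of them can be accepted, each on arrival. Dervovic et al. (2021) learn the optimal thresholds from past realisations. In their experiments these thresholds suffer more when job values are rescaled at test time than when the arrival rate is. We determine how robust any algorithm can be.

Suppose the training model is known, values have a density and a finite mean, and test values are multiplied by an unknown constant. Relative to the optimal online policy that knows the constant, the worst-case minimax loss is $\Theta(\log n/n)$. The upper bound needs no further assumption on the values. The lower bound already holds for exponential values, a number of jobs proportional to $n$, and any fixed range of multipliers; there we find the exact leading constant. With one worker and an unrestricted multiplier, the best worst-case guarantee is exactly $1/e$. In contrast, an unknown multiplier of the arrival rate, in a fixed bounded range, costs $\Theta(1/\sqrt n)$ in the worst case.

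## 1 Introduction

A team that screens transactions for fraud can inspect only a few each day, and would like to spend its inspections on the most valuable ones. Past data indicate how selective it should be. However, prices move and classifier scores drift, so the values met in deployment may be on a different scale from those in the training set.

Dervovic et al. [2021] model the task as sequential assignment with $n$ workers. Their algorithm, NPSA, estimates the arrival intensity and the value distribution from $M$ realisations and computes the critical curves of Albright [1974]. They prove that its reward converges to the optimum when training and test data have the same law. They study robustness experimentally, multiplying either the arrival rate or the values by a constant and replaying the curves unchanged. The value shift does more damage: a factor of ten costs about 80% of the reward when $n=20$.

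In this paper we ask how far that robustness can be improved by an algorithm that may adapt to the test stream. Loss is measured, as in their experiment, relative to the optimal online policy for the shifted process. We prove the following.

*i.* An unknown rescaling of the values costs $O(\log n/n)$, with an absolute constant, for every known arrival intensity and every known value density of finite mean (Theorem 2). The density may have gaps, spikes and heavy tails, and may depend on $n$.

*ii.* No amount of training data improves this order. For exponential values, $cn$ expected jobs with $c>1$ fixed, and a multiplier in a fixed interval $[1,\gamma]$, the minimax loss is asymptotic to
$$\frac{(\ln c)^2}{2c(1+\ln c)}\cdot\frac{\ln n}{n}\qquad\text{(Theorem 3)}.$$

*iii.* For $n=1$ and an unrestricted multiplier, the best worst-case fraction of the optimum is $1/e$. A rule that ignores the value distribution attains it (Theorem 4).

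*iv.* An unknown multiplier of the arrival rate in $[1,\gamma]$ costs $\Theta(1/\sqrt n)$ in the worst case (Theorem 5).

For adaptive algorithms with many workers, the worst-case ranking of the two shifts is therefore the reverse of the one observed for fixed curves.

**Related Work.** Bayesian sequential assignment with an unknown parameter goes back to Albright [1977]. The closest recent work is that of Kim et al. [2026], who learn the parameter of a fixed exponential-type family online. They make one selection and let the horizon grow. We allow $n$ selections and obtain a bound that is uniform over value distributions. Kehne and Kesselheim [2025] study single-choice stopping with a misspecified prior.

In the *multi-secretary problem*, Kleinberg [2005] shows that the relative loss against hindsight is $\Theta(1/\sqrt n)$ when nothing is known about the values. Regret against hindsight is bounded for a fixed finite support [Arlotto and Gurvich, 2019]. It is logarithmic, or nearly so, under regularity conditions on the density [Bray, 2019; Li and Ye, 2022]. Bray explains the logarithm as the probability of a mistake times its cost, and our upper bound also rests on such a product. Without regularity, regret against hindsight can be polynomial even for a known distribution [Besbes et al., 2025], so these analyses cannot give Theorem 2. We compare directly with the dynamic program, through a standard regret decomposition (cf. Vera and Banerjee [2019]). Our lower bound for many workers uses the van Trees inequality, as Broder and Rusmevichientong [2012] do for pricing.

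For one selection, Correa et al. [2019] prove that $1/e$ is optimal against the prophet when the distribution is entirely unknown. Theorem 4 strengthens their impossibility, in the Poisson model, to distributions known up to scale and to the online benchmark. Its proof adapts the Pareto prior used for best-choice problems by Samuels [1981] and Ferguson [1989].

## 2 Problem Setup

In the training model, jobs arrive on $[0,T]$ by a Poisson process of intensity $\lambda(t)$, with $0<\Lambda:=\int_0^T\lambda<\infty$. Their values are i.i.d., positive and independent of the arrival times, with cdf $F$, density $f$ and finite mean. Each of $n$ workers can take one job, and decisions are immediate and final.

After a change of clock, jobs arrive at constant rate $\Lambda$ on $[0,1]$. We write $t$ for elapsed time and $s=1-t$ for remaining time. An instance is then the measure $\nu(dx)=\Lambda f(x)\,dx$. Put
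$$G(y)=\nu((y,\infty)),\qquad \phi(y)=\int_y^\infty G(x)\,dx=\int(x-y)_+\,\nu(dx).$$
We write $(\Pi_w)_{w\ge0}$ for a Poisson process of unit rate.

A *policy* specifies at each time a set $A_t$ of values that it would accept. This set depends on the earlier jobs and on an independent random seed, and it is empty when no worker is free. Let $K_t$ be the number of free workers. Let $V_k(s)$ be the optimal expected reward with $k$ workers and remaining time $s$, and abbreviate $V=V_n(1)$ and $v=V/n$.

Under *value shift*, every test value is multiplied by an unknown $\theta\in S\subseteq(0,\infty)$. A policy that knows $\theta$ earns $\theta V$. If $R_\theta(\pi)$ is the expected reward of a policy $\pi$, the minimax loss is
$$\mathcal L_n(\nu,S)=\inf_\pi\ \sup_{\theta\in S}\Big(1-\frac{R_\theta(\pi)}{\theta V}\Big).$$
Under *rate shift*, the test instance is instead $\theta\nu$. We define $\mathcal L_n^{\rm rate}(\nu,S)$ in the same way, with the optimal online reward for $\theta\nu$ in the denominator.

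In both definitions the policy knows the training model. It can simulate training data from its seed, so our lower bounds apply to every learning algorithm and every $M$.

## 3 Sequential Assignment Under Value Shift

We start from the solution of the unshifted problem.

**Theorem 1** (Albright, 1974). *The critical curves $y_k=V_k-V_{k-1}$ satisfy $0\le y_n\le\dots\le y_1$, $y_k(0)=0$ and $V_k'(s)=\phi(y_k(s))$. With $k$ free workers, it is optimal to accept the jobs of value above $y_k(s)$.*

Thus $y_k'=\phi(y_k)-\phi(y_{k-1})\ge0$, with the convention $\phi(y_0)=0$, and $V_k$ is concave in $s$. Full proofs of everything that follows are in the Supplementary Material.

**Lemma 1** (Regret decomposition). *Let $\theta=1$. If $K_t\ge1$, put $y=y_{K_t}(1-t)$ and*
$$\rho_t=\int_{A_t\triangle(y,\infty)}|x-y|\,\nu(dx).$$
*Otherwise put $\rho_t=0$. For every policy and every stopping time $\tau\le1$,*
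$$V-R_1\le \mathbb E\int_0^\tau\rho_t\,dt+\mathbb E\,V_{K_\tau}(1-\tau),$$
*with equality if $\tau\equiv1$.*

For other $\theta$, the lemma applies to the rescaled instance, whose curves are $\theta y_k$.

For $r>0$, define the quantile $z(r)=\min\{x\ge0:G(x)\le r\}$. If $z(r)>0$ then $G(z(r))=r$.

**Lemma 2** (Curves and quantiles). *For $x\ge0$, $k\ge1$ and $s\in[0,1]$,*
$$x\,\mathbb P[\Pi_{sG(x)}\ge k]\ \le\ y_k(s)\ \le\ x+\phi(x)\,\mathbb P[\Pi_{sG(x)}\ge k-1].$$
*Moreover, $r\,z(r)+\phi(z(r))\le2V$ for $0<r\le n$.*

In particular, the curves are positive before the deadline. Replayed unchanged, they collect a vanishing fraction of $\theta V$ as $\theta\to0$.

### 3.1 An Algorithm With Rescaled Curves

Set
$$L=\lceil216^2\ln n\rceil,\qquad t_j=2^jL/n,\qquad b=z(n/8),\qquad \bar k=k+\sqrt{Lk}.$$
We have not optimised the constants. Lemma 2 gives
$$b\le16v,\qquad \phi(b)\le2V,\qquad G(32v)\le n/16.\tag{1}$$
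Define the *clipped curves*
$$\zeta_k(s)=\min\big\{b,\ \max\{y_k(s),\,z(\bar k/s)\}\big\}.$$
The lower clip stops the workers from being used up too quickly. The upper clip limits the effect of an error in the scale.

> **Algorithm 1.**
> 1. Reject every job before time $t_0$.
> 2. At each time $t_j<1$, compute the estimate $\hat\theta_j$ of Section 3.2.
> 3. During epoch $j$, namely $[t_j,t_{j+1})\cap[0,1)$, if $k\ge1$ workers are free, accept a job when its value exceeds $\hat\theta_j\,\zeta_k(s)$.

### 3.2 Scale Estimator

We use a minimum-distance estimator [Wolfowitz, 1957]. Let $N_j(x)$ count the test jobs before $t_j$ with value above $x$. Put $Q=n+G$ and
$$D_j(\vartheta)=\sup_{x>0}\frac{|N_j(\vartheta x)/t_j-G(x)|}{Q(x)}.$$
Choose $\hat\theta_j$ with $D_j(\hat\theta_j)\le\inf_\vartheta D_j(\vartheta)+1/n$. The function $D_j$ is continuous, so the first suitable rational in a fixed enumeration will do.

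The analysis uses only this inequality. Dividing all values and estimates by $\theta$, we may therefore assume $\theta=1$ for the rest of Section 3. Let $\epsilon_j=D_j(1)+1/n$.

**Lemma 3** (Two errors). *For $0<u\le1$ we have $\mathbb P[D_j(1)>u]\le2e^{-nt_ju^2}$. If $\epsilon_j\le1/108$, then*
$$|G(\hat\theta_jx)-G(x)|\le3\epsilon_jQ(x)\quad\text{for all }x\ge0,\qquad\text{and}\qquad|\hat\theta_j-1|\,b\le3456\,\epsilon_jv.$$

*Proof Sketch.* Rescaling by $\hat\theta_j$ barely changes $Q$, and the rescaling can be iterated. Since $Q$ falls by a constant factor between $b$ and $32v$, each step must be short.

The first error is the rate of misclassified jobs, and the second is the cost of each. Both are of order $\epsilon_j$, whatever the density.

### 3.3 Performance Bounds

Call a state $(k,s)$ with $s>0$ *regular* if $k\ge\max\{16L,ns/4\}$. Call epoch $j$ *good* if $\epsilon_j\le2\sqrt{\ln n/(nt_j)}$; this implies $\epsilon_j\le1/108$. Let $\tau$ be the first time $t\ge t_0$ at which the state is not regular or a bad epoch begins, with $\tau=1$ if there is none. In the next two lemmas, $n$ exceeds an absolute constant.

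**Lemma 4** (Clipping is harmless). *In a regular state, $y=y_k(s)$ and $\zeta=\zeta_k(s)$ satisfy*
$$G(\zeta)\le\frac{\bar k}{s}\le\frac{2k}{s},\qquad|\zeta-y|\le\frac vn,\qquad\Big|\int_\zeta^y|x-y|\,\nu(dx)\Big|\le G(\zeta)\frac vn.$$

**Lemma 5** (The workers last). *With probability $1-O(1/n)$, either $\tau=1$, or $K_\tau<16L$ and $1-\tau\le64L/n$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all instances $\nu$, Algorithm 1 satisfies*
$$\inf_{\theta>0}\frac{R_\theta}{\theta V}\ge1-\frac{C\ln n}{n}.$$

*Proof Sketch.* The two errors of Lemma 3 multiply, so each epoch in the first half of the horizon costs $O(v)$. There are $O(\ln n)$ epochs. The remaining contributions are also $O(v\ln n)$.

The constant from our proof is large, so the theorem is informative only for large $n$. The training model can be replaced by training data, in the asymptotic sense used by Dervovic et al.

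**Corollary 1.** *Fix $n\ge2$, $\lambda$ and $F$. There is an algorithm that sees only $M$ unshifted realisations and the test stream, and whose expected reward $R^{(M)}_\theta$ given the training data satisfies, for every $\epsilon>0$,*
$$\lim_{M\to\infty}\mathbb P\Big[\inf_{\theta>0}\frac{R^{(M)}_\theta}{\theta V}\ge1-\frac{C\ln n}{n}-\epsilon\Big]=1.$$

## 4 Lower Bounds

**Many Workers.** The logarithm is already necessary for the exponential and Lomax values used in the NPSA experiments. Write $H(q)=\int_q^\infty xf(x)\,dx$.

**Theorem 3.** *Fix $c>1$, $\gamma>1$, and a density $f$ of finite mean that is positive and $C^1$ on $(0,\infty)$, with*
$$I=\int_0^\infty\Big(1+\frac{xf'(x)}{f(x)}\Big)^2f(x)\,dx<\infty.$$
*Let $\Lambda=cn$, and define $q$ by $1-F(q)=1/c$. Then*
$$\liminf_{n\to\infty}\frac{n}{\ln n}\,\mathcal L_n(\nu,[1,\gamma])\ \ge\ \frac{q^2f(q)}{2cI\,H(q)}.$$
*For exponential values the limit exists and equals this bound, which is $(\ln c)^2/\big(2c(1+\ln c)\big)$.*

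*Proof Sketch.* Any acceptance set defines an estimator of $\theta$ whose squared error bounds $\rho_t$ from below. Apply the van Trees inequality and integrate over time.

At $c=e^{\sqrt2}$ the exponential constant exceeds $1/10$. Hence, for every $S\supseteq[1,\gamma]$ and all large $n$,
$$\frac{\ln n}{10\,n}\ \le\ \sup_\nu\mathcal L_n(\nu,S)\ \le\ \frac{C\ln n}{n}.$$

**One Worker.** With a single worker, an unrestricted rescaling can make knowledge of the value distribution worthless.

**Theorem 4.** $\displaystyle\sup_\nu\mathcal L_1(\nu,(0,\infty))=1-1/e.$

*Proof Sketch.* Take $F(x)=x^a$ with $a$ small. Under a Pareto prior on $\theta$, maximising the normalised reward reduces to the secretary problem.

**Arrival Rate Shift.** A barely detectable change of rate can move the optimal threshold across a wide gap in the values. The cost of a mistake then stays large even when its probability is small.

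**Theorem 5.** *For every $\gamma>1$ and all sufficiently large $n$,*
$$\frac1{1000\sqrt n}\ \le\ \sup_\nu\mathcal L^{\rm rate}_n(\nu,[1,\gamma])\ \le\ \frac5{\sqrt n}.$$

The upper bound is Kleinberg's. The lower bound is a two-point argument using a rare intermediate job type, an idea found in Kleinberg [2005] and Arlotto and Gurvich [2019].

## 5 Conclusion

With a known training model, critical curves can be made robust to every rescaling of the job values at a relative cost of order $\log n/n$. No algorithm achieves a smaller order in the worst case. An unknown arrival rate can cost order $1/\sqrt n$. We have not determined the leading constant of $\sup_\nu\mathcal L_n$, nor a rate in $M$ for Corollary 1.

# Supplementary Material

## A Technical Proofs

In Sections A.1–A.6, all implicit constants are absolute.

### A.1 Proof of Lemma 1

Let $W_t$ be the reward collected by time $t$. While $k\ge1$ workers are free, $V_k(1-t)$ decreases at rate $\phi(y)$. Accepting a value $x$ changes $W_t+V_{K_t}(1-t)$ by $x-y$. The drift of this process is therefore
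$$\int_{A_t}(x-y)\,\nu(dx)-\phi(y)=-\rho_t.$$
The total value of all jobs is integrable, so optional stopping gives
$$V-\mathbb EW_\tau=\mathbb E\int_0^\tau\rho_t\,dt+\mathbb EV_{K_\tau}(1-\tau).$$
Finally, $W_\tau\le W_1$. ∎

### A.2 Proof of Lemma 2

Put $g=G(x)$. Then $-\phi'\ge g$ on $[0,x]$ and $-\phi'\le g$ on $[x,\infty)$. We prove both curve bounds by induction on $k$.

*Lower bound.* Let $u_k(s)=x\,\mathbb P[\Pi_{gs}\ge k]$. Then $u_0=x$, and for $k\ge1$ we have $u_k(0)=0$ and $u_k'=g(u_{k-1}-u_k)$. The induction hypothesis, or the convention when $k=1$, gives $\phi(y_{k-1})\le\phi(u_{k-1})$. Whenever $y_k<u_k$, we have $y_k<u_{k-1}\le x$, so
$$y_k'\ge\phi(y_k)-\phi(u_{k-1})\ge g(u_{k-1}-y_k)\ge u_k'.$$
Hence $y_k$ never falls below $u_k$.

*Upper bound.* Let $w_k(s)=x+\phi(x)\int_0^s\mathbb P[\Pi_{gu}\ge k-1]\,du$, which is at most the claimed bound. Then $w_1'=\phi(x)$, and $w_k'=g(w_{k-1}-w_k)$ for $k\ge2$. Whenever $y_1>w_1$, we have $y_1'\le\phi(x)=w_1'$. Whenever $y_k>w_k$ with $k\ge2$, we have $y_{k-1}\ge y_k\ge x$, so
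$$y_k'\le g(y_{k-1}-y_k)\le g(w_{k-1}-w_k)=w_k'.$$
Hence $y_k\le w_k$.

*Quantiles.* The quantity $rz(r)+\phi(z(r))$ is the expected total value of the jobs above $z(r)$. These jobs arrive at rate at most $n$. Accept the first $n$ of them. By Markov's inequality, a job arriving at time $t$ finds a free worker with probability at least $1-t$. This policy therefore collects at least half of the expected total. ∎

### A.3 Proof of Lemma 3

As a process in $x$, $N_j(x)$ has the law of $\Pi_{t_jG(x)}$. If $D_j(1)>u$, then $|\Pi_w-w|>u(nt_j+w)$ for some $w\ge0$. Since $e^{\pm u}-1\mp u\le u^2$, the two processes
$$\exp\big(\pm u(\Pi_w-w)-u^2w\big)$$
are nonnegative supermartingales starting at 1. On the event in question, one of them exceeds $e^{nt_ju^2}$. The maximal inequality gives the tail bound.

Now drop the index $j$. Both $D(1)$ and $D(\hat\theta)$ are at most $\epsilon$. Comparing each of $G(x)$ and $G(\hat\theta x)$ with $N(\hat\theta x)/t$ gives
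$$|Q(\hat\theta x)-Q(x)|\le\epsilon\big(Q(x)+Q(\hat\theta x)\big).$$
Consequently,
$$(1+3\epsilon)^{-1}\le\frac{Q(\hat\theta x)}{Q(x)}\le1+3\epsilon,\tag{2}$$
which proves the first error bound.

For the second, we may assume that $b>0$ and $\eta:=|\ln\hat\theta|>0$. By (2), $Q(e^\eta x)\ge e^{-3\epsilon}Q(x)$ for every $x$. Put $a=32v/b\ge2$ and $m=\lceil(\ln a)/\eta\rceil$. Iterating from $b$ and using (1),
$$\tfrac{17}{16}n\ \ge\ Q(32v)\ \ge\ Q(e^{m\eta}b)\ \ge\ e^{-3\epsilon m}\cdot\tfrac98n.$$
Thus $3\epsilon\big(1+(\ln a)/\eta\big)\ge\ln(18/17)\ge1/18$. Since $3\epsilon\le1/36$, we obtain $\eta\le108\epsilon\ln a$. As $108\epsilon\le1$, Bernoulli's inequality gives
$$|\hat\theta-1|\le a^{108\epsilon}-1\le108\,\epsilon a.$$
Multiplying by $b$ finishes the proof. ∎

### A.4 Proof of Lemma 4

Put $z=z(\bar k/s)$. Regularity gives $\bar k\le2k$ and $\bar k/s\ge n/8$. Hence $z\le b$, and $\zeta$ is the projection of $y$ onto $[z,b]$. In particular $G(\zeta)\le\bar k/s$. If $y\in[z,b]$, the other two claims are trivial.

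*Case i: $y>b$.* Here $sG(b)\le ns/8\le k/2$. Lemma 2, (1) and a Chernoff bound give
$$y-b\le2V\,\mathbb P[\Pi_{k/2}\ge k-1]\le2Ve^{-k/10}\le v/n.$$
The integral is at most $(y-b)G(b)$.

*Case ii: $y<z$.* Here $G(z)=\bar k/s$. Put
$$p=\mathbb P[\Pi_{\bar k}<k]\le e^{-(\bar k-k)^2/(2\bar k)}\le e^{-L/4},$$
so that $bp\le v/n$ by (1). For $x\in(y,z]$, Lemma 2 gives $x-y\le b\,\mathbb P[\Pi_{sG(x)}<k]$. Taking $x=z$ yields $z-y\le bp$. Substituting $w=sG(x)$ yields
$$\int_y^z(x-y)\,\nu(dx)\le\frac bs\int_{\bar k}^\infty\mathbb P[\Pi_w<k]\,dw=\frac bs\,\mathbb E(k-\Pi_{\bar k})_+\le\frac{bkp}{s}\le G(\zeta)\frac vn.\qquad∎$$

### A.5 Proof of Lemma 5

By Lemma 3, each epoch is bad with probability at most $2/n^2$. There are $O(\ln n)$ epochs, so all are good with probability $1-O(1/n)$.

The state at $t_0$ is regular, and regularity can be lost only at an acceptance. If that acceptance leaves $K_\tau<16L$, the previous state had $k=16L\ge ns/4$, so $1-\tau\le64L/n$. It remains to bound the probability of
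$$16L\le K_\tau<n(1-\tau)/4.\tag{3}$$

Between $t_0$ and $\tau$ we have $Q(\zeta)\le n+2k/s\le6k/s$ and $\epsilon_j\le3\sqrt{\ln n/(nt)}$. By Lemmas 3 and 4, the acceptance rate is at most
$$\frac ks\Big(1+\sqrt{L/k}+18\epsilon_j\Big)\le\frac ks\big(1+h(t)\big),\qquad h(t)=2\sqrt{\frac L{n(1-t)}}+54\sqrt{\frac{\ln n}{nt}}.$$
For large $n$,
$$\int_0^{1-64L/n}\frac{h(t)}{1-t}\,dt\le\frac12+O\Big(\frac{(\ln n)^{3/2}}{\sqrt n}\Big)\le\ln2.$$

Let $Y_t$ count the survivors among $n$ individuals who die independently with hazard $(1+h(t))/(1-t)$. Then $Y_t$ is binomial, with mean at least $ns/2$ for $s\ge64L/n$. We can couple the processes so that $K_t\ge Y_t$ up to time $\tau$. Whenever they are equal, let $Y$ jump at each acceptance and also at the remaining nonnegative rate. At other times let it jump independently.

If (3) holds, then $i=\lfloor n(1-\tau)\rfloor\ge64L$ and
$$Y_{1-i/n}\le Y_\tau\le K_\tau<(i+1)/4\le0.3\,i.$$
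For fixed $i$, the mean of $Y_{1-i/n}$ is at least $i/2$, so a Chernoff bound gives probability at most $e^{-i/25}$. The sum over $i\ge64L$ is $O(1/n)$. ∎

### A.6 Proof of Theorem 2

By enlarging $C$, we may assume that $n$ is large. Apply Lemma 1 at $\tau$, and bound four contributions.

*i. Before $t_0$.* The contribution is $V_n(1)-V_n(1-t_0)$. By concavity it is at most $t_0V=Lv$.

*ii. After $\tau$.* Every value satisfies $x\le b+(x-b)_+$, so $V_k(s)\le kb+s\phi(b)$. By (1) and Lemma 5,
$$\mathbb EV_{K_\tau}(1-\tau)\le384\,Lv+V\cdot O(1/n)=O(v\ln n).$$

For $t\in[t_0,\tau)$ in epoch $j$, split the misclassified values into those between $y$ and $\zeta$ and those between $\zeta$ and $\hat\theta_j\zeta$. Since $\zeta\le b$, Lemmas 3 and 4 give
$$\rho_t\le G(\zeta)\frac vn+|G(\hat\theta_j\zeta)-G(\zeta)|\Big(|\hat\theta_j-1|\,b+\frac vn\Big)=O\Big(v\,Q(\zeta)\big(\epsilon_j^2+\tfrac1n\big)\Big).\tag{4}$$

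*iii. Times $t_0\le t\le1/2$ before $\tau$.* Here $Q(\zeta)\le5n$. Integrating the tail bound of Lemma 3 gives
$$\mathbb E\big[\epsilon_j^2;\ \text{epoch }j\text{ is good}\big]\le\frac6{nt_j}.$$
Epoch $j$ has length at most $t_j$, so by (4) it contributes $O(v)$. All epochs together contribute $O(v\ln n)$.

*iv. Times $t>1/2$ before $\tau$.* Here $t_j>1/4$, so $\epsilon_j^2\le16\ln n/n$. By (2), $Q(\zeta)\le2n+2G(\hat\theta_j\zeta)$. Now $G(\hat\theta_j\zeta)$ is the acceptance rate, so its expected integral over time is at most $n$. By (4), the contribution is $O(v\ln n)$.

Thus $V-R_1=O(v\ln n)$, and $v=V/n$. ∎

### A.7 Proof of Corollary 1

Estimate $\lambda$ and $f$ by histograms $\tilde\lambda$ and $\tilde f$, with bin widths of order $M^{-1/3}$. A histogram is $L^1$-consistent for every density when the width tends to zero and the sample size times the width tends to infinity [Devroye and Györfi, 1985]. The mean of $\tilde f$ is within one bin width of the sample mean, so it also converges. By Scheffé's argument, $\int x|\tilde f-f|\to0$ in probability. The true and fitted intensity measures $\mu,\tilde\mu$ on $[0,T]\times(0,\infty)$ therefore satisfy
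$$\int(1+x)\,d|\mu-\tilde\mu|\to0\quad\text{in probability}.$$

Couple the two Poisson processes through a common part of intensity $\mu\wedge\tilde\mu$. A policy behaves identically on them unless there is a job outside this part. For every policy and every $\theta$, the two values of $R_\theta/\theta$ thus differ by at most
$$\int x\,d|\mu-\tilde\mu|+\|\mu-\tilde\mu\|\int x\,d(\mu+\tilde\mu),$$
which tends to zero in probability. The same bound holds for the two optimal rewards. Run Algorithm 1 for the fitted model and apply Theorem 2. ∎

### A.8 Proof of Theorem 3

Fix a small $\delta\in(0,\gamma-1)$. Write $o_\delta(1)$ for a quantity that vanishes when first $n\to\infty$ and then $\delta\to0$.

Let $m_t$ count the arrivals before $t$, and put $\mathcal E_t=\{m_t\le2c\delta n\}$. For $t\le\delta$, this event has probability $1-e^{-\Omega(n)}$. On it, $(1-2c\delta)n\le K_t\le n$ under every policy.

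For fixed $x$, the ratio $G(x)/n=c(1-F(x))$ is above 1 if $x<q$ and below 1 if $x>q$. Also $\phi(x)=O(n)$. Lemma 2 and Chernoff bounds therefore give $\omega=\omega(\delta)$, tending to zero with $\delta$, such that for large $n$
$$|y_{K_t}(1-t)-q|\le\omega\qquad\text{on }\mathcal E_t,\ t\le\delta.\tag{5}$$

We also have
$$V=(1+o(1))\,cnH(q).\tag{6}$$
Indeed $V\le nq+\phi(q)=cnH(q)$, and accepting the first $n$ jobs above $q$ attains this bound asymptotically.

*Lower bound.* Draw $\theta$ from a $C^1$ prior density on $[1,1+\delta]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Fix any policy and $t\le\delta$, and work on $\mathcal E_t$.

Put $y=y_{K_t}(1-t)$. By (5), the informed threshold $\theta y$ lies in $J=[q-\omega,(1+\delta)(q+\omega)]$. On $J$, the test intensity has density at least $(1-o_\delta(1))cnf(q)$. With $|\cdot|$ denoting Lebesgue measure, define
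$$\hat\theta_t=\frac{\min J+|J\setminus A_t|}{y}.$$
This is a function of the policy's observations and seed.

Let $l_1$ be the measure of the rejected part of $J$ above $\theta y$, and $l_2$ the measure of the accepted part below it. Then $y(\hat\theta_t-\theta)=l_1-l_2$. The integral of $|x-\theta y|$ over these two parts is at least $(l_1^2+l_2^2)/2\ge(l_1-l_2)^2/2$. Hence
$$\rho_t\ge(1-o_\delta(1))\,\frac{cn\,q^2f(q)}2\,(\hat\theta_t-\theta)^2.\tag{7}$$

We use the van Trees inequality [Gill and Levit, 1995] in the following form. Suppose the data have a density that is absolutely continuous in $\theta$, with mean-zero score and Fisher information at most $I_1$. Then, under such a prior, every estimator has mean squared error at least $1/(I_0+I_1)$.

Condition on $m_t$, the arrival times and the seed, all of which are independent of $\theta$. The remaining data are $m_t$ i.i.d. values, each with information $I/\theta^2\le I$. Their score has mean zero: $(xf)'$ is integrable because $I<\infty$, and the limits of $xf(x)$ at $0$ and $\infty$ vanish because $f$ is integrable. By van Trees and then Jensen,
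$$\mathbb E\big[(\hat\theta_t-\theta)^2;\mathcal E_t\big]\ge\mathbb E\Big[\frac{\mathbf 1_{\mathcal E_t}}{I_0+Im_t}\Big]\ge\frac{\mathbb P[\mathcal E_t]}{I_0+Icnt}.$$
Integrating (7) over $[0,\delta]$ and using Lemma 1, the average of $\theta V-R_\theta$ under the prior is at least
$$(1-o_\delta(1))\,\frac{q^2f(q)}{2I}\ln n.$$
Divide by $(1+\delta)V$, use (6), and let $\delta\to0$.

*Matching upper bound for exponential values.* We may take $f(x)=e^{-x}$. Then $I=1$, $q=\ln c$ and $cH(q)=1+q$. Implicit constants may now depend on $c$ and $\gamma$.

Let $\hat\theta_t$ be the mean of the values seen before $t$, projected onto $[1,\gamma]$; take $\hat\theta_t=1$ if there are none. Accept values above $\hat\theta_ty$, where $y=y_{K_t}(1-t)$.

Put $r=\hat\theta_t/\theta\in[1/\gamma,\gamma]$. Given $m_t=j\ge1$, the second and fourth moments of $r-1$ are at most $1/j$ and $9/j^2$. Averaging over the Poisson variable $m_t$, uniformly in $\theta$,
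$$\mathbb E(r-1)^2\le\frac1{1+cnt}+O\big((1+nt)^{-2}\big),\qquad\mathbb E(r-1)^4=O\big((1+nt)^{-2}\big).$$
In every state with a free worker,
$$\frac{\rho_t}{\theta}\le\frac{cn}2(r-1)^2y^2e^{-\min(1,r)y}=O\big(n(r-1)^2\big).$$

Times $t>\delta$ thus contribute $O(\ln(1/\delta))$ to $V-R_\theta/\theta$. For $t\le\delta$, the complement of $\mathcal E_t$ contributes $o(1)$. The event $|r-1|>\delta$ contributes $O(\delta^{-2})$, by the fourth-moment bound. By (5), what remains is at most $(1+o_\delta(1))\tfrac12q^2e^{-q}\ln n$. Dividing by (6) and letting $\delta\to0$ gives the stated limit. ∎

### A.9 Proof of Theorem 4

*Achievability.* Use the rule of Bruss [1984]: wait until time $1/e$, then accept the first job that exceeds all earlier ones. Condition on the set of values, assumed nonempty. If the best job arrives at $t>1/e$, it is accepted with probability at least $1/(et)$. It is therefore accepted with probability at least $\int_{1/e}^1dt/(et)=1/e$. The expected maximum is at least $\theta V$, so $R_\theta\ge\theta V/e$.

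*Impossibility.* Let $F(x)=x^a$ on $(0,1]$, and draw $\theta$ with $\mathbb P[\theta>u]=u^{-a}$ for $u\ge1$. Reveal to the policy the number $N$ of jobs and their arrival times, and condition on these and on the seed.

Let $x_1,x_2,\dots$ be the observed values, and put $X_j=\max\{1,x_1,\dots,x_j\}$. Call job $j$ a *record* if $x_j>X_{j-1}$. By Bayes' rule,
$$\mathbb P[\theta>u\mid x_1,\dots,x_j]=(X_j/u)^{(j+1)a}\qquad(u\ge X_j).$$
It follows that
$$\mathbb E[1/\theta\mid x_1,\dots,x_j]\le\frac{(j+1)a}{X_j},\qquad\mathbb P[x_j\le uX_{j-1}\mid x_1,\dots,x_{j-1}]=\frac j{j+1}\,u^a\quad(0\le u\le1).$$
So job $j$ is a record with probability $1/(j+1)$, independently of the past. Moreover, $\mathbb E[x_j/X_j;\ j\text{ is not a record}]\le a$.

If the policy accepts job $\sigma$, with no reward if it accepts none, then
$$\mathbb E[x_\sigma/\theta]\le a\,\mathbb E[\sigma+1;\ \sigma\text{ is a record}]+a^2\sum_{j=1}^N(j+1).$$
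To maximise the first expectation, apply backward induction. The continuation value is deterministic and nonincreasing in $j$, while the payoff $j+1$ increases. It is therefore optimal to accept the first record from some index $i$ onwards. For $N\ge1$, that rule earns
$$\sum_{j=i}^N\frac ij\le1+i\ln\frac Ni\le1+\frac Ne.$$
Averaging over $N$, every policy satisfies
$$\inf_\theta R_\theta/\theta\le a(1+\Lambda/e)+O_\Lambda(a^2).$$

On the other hand, accepting the first job above a fixed $x\in(0,1)$ shows that
$$V\ge e^{-\Lambda(1-x^a)}\,\frac{a\Lambda}{1+a}\,(1-x^{1+a}).$$
Hence $\liminf_{a\to0}V/(a\Lambda)\ge1$. As $a\to0$, the best guaranteed ratio is thus at most $1/e+1/\Lambda+o(1)$. Let $\Lambda\to\infty$. ∎

### A.10 Proof of Theorem 5

*Upper bound.* Kleinberg [2005] gives an online algorithm for a known number of nonnegative values in uniformly random order. It selects at most $n$ of them, with expected sum at least $1-5/\sqrt n$ times the sum of the $n$ largest.

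Divide the horizon into $m$ equal slots. Feed this algorithm the first value in each slot, or zero if the slot is empty, breaking ties at random. The inputs are i.i.d., so the guarantee applies. As $m\to\infty$, the expected value of the ignored jobs tends to zero uniformly over $\theta\in[1,\gamma]$. This proves the bound.

*Lower bound.* Let *high* jobs arrive at rate $n-5\sqrt n$, with values uniform on $[2-1/n,2]$. Let *low* jobs arrive at rate $\sqrt n$, with values uniform on $[1-1/n,1]$. Rounding the values up to 2 and 1 changes any reward by at most 1. Compare the multipliers $1$ and $\theta_+=1+10/\sqrt n$, and put $t_*=1/100$.

Up to time $t_*$, the Kullback–Leibler divergence between the two streams is
$$t_*\Lambda(\theta_+-1-\ln\theta_+)\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\alpha$ be the expected number of low jobs accepted before $t_*$ under $\theta_+$. Let $\beta$ be the expected number rejected before $t_*$ under multiplier $1$. If $p_t$ is the fraction of the low range contained in $A_t$, then
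$$\alpha+\beta\ge\sqrt n\int_0^{t_*}\big(\mathbb E_{\theta_+}p_t+1-\mathbb E_1p_t\big)\,dt\ge\frac{\sqrt n}{200}.$$

Under $\theta_+$ the policy earns at most $2n-\alpha$. Comparing with the rule that accepts only high jobs, its regret is at least
$$\alpha-2\,\mathbb E\big(n-\Pi_{n+5\sqrt n-50}\big)_+-1.$$
Under multiplier $1$ it earns at most the expected total rounded value minus $\beta$. Comparing with the rule that accepts every job while a worker is free, its regret is at least
$$\beta-2\,\mathbb E\big(\Pi_{n-4\sqrt n}-n\big)_+-1.$$

For a standard normal $Z$ we have $\mathbb E(Z-4)_+<10^{-5}$. By the central limit theorem and uniform integrability, both Poisson expectations are below $10^{-5}\sqrt n$ for large $n$. The two regrets then sum to at least $\sqrt n/250$. Each optimum is at most $2n$, so one of the two relative losses is at least $1/(1000\sqrt n)$. ∎
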